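# WORST-CASE RATES OF CONVERGENCE FOR LOCATING A MAXIMUM IN A CONVEX FAMILY OF FUNCTIONS

Claude

*Autonomous unpublished manuscript*

A function on $[-1,1]^k$ is observed at $n$ sequentially chosen points, with normal or similarly regular errors. It belongs to a known bounded convex family of continuous functions, each with a unique point of global maximum. Let $\omega$ be the modulus of continuity of that point in the supremum norm. For $k=1$ the optimal rate for estimating the point is always $\omega(n^{-1/2})$. For every $k\ge2$ this can fail, even if the functions are strongly concave. Among strongly concave families with $\omega(\varepsilon)=O(\varepsilon^{(p-1)/p})$, $p>2$, the worst-case rate is not $n^{-(p-1)/(2p)}$ but exactly $n^{-(k+1)(p-1)/(4k(p-1)+4)}$.

*AMS subject classifications.* Primary 62G20; secondary 62L05, 62L20.

*Key words and phrases.* Rate of convergence, global maximum, sequential design, modulus of continuity.

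## 1. Introduction.

Sequential search for the maximum of a regression function goes back to Kiefer and Wolfowitz (1952). For odd $p\ge3$ and functions with bounded $p$th derivatives, Fabian (1967) obtained the rate $\kappa_n=n^{-(p-1)/(2p)}$. H. Chen (1988) proved that no design does better once the family $F$ contains certain perturbations of $-x^2$, and carried the bound over to $k$ variables by taking sections. Polyak and Tsybakov (1990), Belitser, Ghosal and van Zanten (2012), Akhavan et al. (2024) and Zhang et al. (2026) treat smoothness classes in several variables. The optimal exponent of $n$ for these classes does not depend on $k$.

Chen's perturbations change the function by $O(n^{-1/2})$ and move its maximum by a multiple of $\kappa_n$. Let $\omega(\varepsilon)$ be the largest distance between the points of maximum of two members of $F$ that differ uniformly by at most $\varepsilon$. His argument gives the lower rate $\omega(n^{-1/2})$ for any family that is closed under averaging, that is, for any convex family. For linear functionals and independent sampling, Donoho and Liu (1991) showed that convexity makes a bound of this kind sharp. The point of maximum, however, is not linear, and here the design depends on the data.

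We determine how far Chen's bound can be raised for bounded convex families with unique maxima, under regular errors. On an interval it cannot be raised at all, and neither smoothness nor concavity is needed for this. In two or more variables it can. We construct a convex family of strongly concave functions that has $\omega(n^{-1/2})\asymp\kappa_n$ and yet has the slower lower rate

$$\rho_n=n^{-(k+1)(p-1)/(4k(p-1)+4)}. \tag{1.1}$$

We also show that $\rho_n$ is attained, with no logarithmic factor, on every such family with $\omega(n^{-1/2})=O(\kappa_n)$. For $p=3$ the worst-case exponent is thus $1/3$ in one variable, $3/10$ in two and $2/7$ in three, and it decreases to $1/4$. In these statements $p$ describes the modulus only. The functions in the construction are not smooth, and the constants depend on $k$.

The conditions and definitions are collected in Section 2. In Section 3, Theorem 3.1 gives the construction and Theorem 3.5 the matching estimate. Theorem 3.6 covers the interval, and also any $k$ when the peaks are uniformly quadratic. Remark 3.8 shows that for $k=2$, without concavity, even a linear modulus does not ensure uniform consistency.

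The closest earlier results are those of Donoho and Liu (1991) and Juditsky and Nemirovski (2018), for observation schemes fixed in advance. We borrow from them the method of bisection by tests between convex sets, or unions of convex sets. Local moduli for the minimizer of a convex function are used, with other kinds of observations, by Zhu et al. (2016) and Cai, Chen and Zhu (2023). F. Chen et al. (2024) treat general convex models with sequential design. Their bounds involve the decision–estimation coefficient and a covering number in place of a two-point modulus, and they match up to polynomial factors. Other borrowed devices are credited where they occur.

## 2. Assumptions.

Throughout, $D=[-1,1]^k$, $|\cdot|$ is the Euclidean norm and $\|\cdot\|$ is the supremum norm on $D$.

**CONDITION 2.1.** $F$ is a convex set of continuous functions on $D$, and $\|f\|\le K$ for all $f\in F$, where $K\geq 1$. Every $f\in F$ has exactly one point of global maximum $\chi(f)$, and $\chi$ is not constant on $F$. We put

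$$\omega(\varepsilon)=\sup\{|\chi(f)-\chi(h)|:\ f,h\in F,\ \|f-h\|\le\varepsilon\}.$$

We call $F$ *strongly concave* if, in addition, $f(x)+|x|^2$ is concave for every $f\in F$.

**REMARK 2.2.** Uniqueness of the maximum and compactness of $D$ make $\chi$ continuous on $F$. Dividing a segment of $F$ into $m$ equal parts gives

$$\omega(m\varepsilon)\le m\,\omega(\varepsilon),\qquad m=1,2,\dots, \tag{2.1}$$

so that $\omega(\varepsilon)>0$ for $\varepsilon>0$. If $f+|x|^2$ is concave and $z$ maximizes $f$ on a convex set, then on that set

$$f(z)-f(x)\ge|x-z|^2. \tag{2.2}$$

**CONDITION 2.3.** For $x\in D$ and real $t$, $g(\cdot,x,t)$ is a probability density with respect to a measure $\mu$ on the line, and $g$ is jointly measurable. There is a $K_0$ such that, for all $x,t,t'$,

$$\int g(y,x,t)\log\frac{g(y,x,t)}{g(y,x,t')}\,d\mu(y)\le K_0(t-t')^2, \tag{2.3}$$

$$\int y\,g(y,x,t)\,d\mu(y)=t,\qquad \int (y-t)^2g(y,x,t)\,d\mu(y)\le K_0. \tag{2.4}$$

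Normal errors of fixed variance satisfy both requirements. Our lower bounds use only (2.3), which follows by Taylor expansion from Condition 2.3 of H. Chen (1988). Our upper bounds use only (2.4).

**DEFINITION 2.4.** A *design* selects $X_n\in D$ as a function of the pairs $(X_i,Y_i)$, $i<n$, and of an auxiliary random element whose law does not involve $f$. Given these, $Y_n$ has density $g(\cdot,X_n,f(X_n))$. An *estimate* $T$ consists of a design and statistics $T_n$ computed from the auxiliary element and the first $n$ pairs.

The law $P_f$ of these data is defined for every continuous $f$, whether in $F$ or not. By (2.3), the chain rule for Kullback–Leibler information and Pinsker's inequality, every event $A$ determined by the data satisfies

$$|P_f(A)-P_h(A)|^2\le K_0\sum_{i=1}^nE_h\,(f-h)^2(X_i). \tag{2.5}$$

**DEFINITION 2.5.** A positive sequence $a_n$ is a *lower rate* if to each $\eta\in(0,1)$ there corresponds a $c>0$ with

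$$\sup_{f\in F}P_f\{|T_n-\chi(f)|\ge ca_n\}\ge\eta\qquad\text{for all } n \text{ and } T.$$

It is *attainable* if there are an estimate $T$ and a $c>0$ with

$$\sup_{f\in F}P_f\{|T_n-\chi(f)|>ta_n\}\le 3e^{-ct}\qquad\text{for all } n \text{ and } t>0.$$

It is *optimal* if it has both properties. The first property is the one proved for $\kappa_n$ by H. Chen (1988), where the infimum printed in (3.1) should be read as a supremum.

**NOTATION 2.6.** For a real $p>2$, put

$$d=k-1,\qquad s=\frac p{p-1},\qquad \theta=\frac{2(s+d)}{k+1}.$$

Then $\kappa_n=n^{-1/(2s)}$ and $\rho_n=n^{-1/(2\theta)}$. For $k\ge2$,

$$1<s<\theta<2,\qquad d(2-\theta)=2(\theta-s)=\frac{2(k-1)(2-s)}{k+1}<\frac k2. \tag{2.6}$$

The letters $c$ and $C$ denote positive constants, not always the same. Unless otherwise indicated, they depend only on $k,p,K,K_0$.

## 3. The results.

**THEOREM 3.1.** *Let $k\ge2$ and $p>2$. There is a strongly concave family $F$ satisfying Condition* 2.1 *for some $K$, with*

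$$c\,\varepsilon^{(p-1)/p}\le\omega(\varepsilon)\le C\varepsilon^{(p-1)/p},\qquad 0<\varepsilon\le1, \tag{3.1}$$

*for which $\rho_n$ is a lower rate whenever* (2.3) *holds.*

PROOF. The family will consist of mixtures of functions with narrow parallel ridges. The maximum of a mixture moves along a ridge only when that ridge has weight greater than $2/3$. This resembles the stickiness of means studied by Hotz et al. (2013). Each weight is also recorded in a small bump far from the maximum, which keeps $\omega$ small but is hard for a design to find. Recording information at suboptimal points is a familiar device in bandit problems; see Amin, Kearns and Syed (2011).

*Step 1: the ridges.* Write $x=(u,v)$ with $u\in[-1,1]$ and $v\in[-1,1]^d$. For $j\ge j_0$ put

$$r_j=4^{-j},\qquad \varepsilon_j=r_j^s,\qquad \Delta_j=r_j^\theta,\qquad \tau_j=3r_j^2.$$

Here $j_0\geq 1$ depends only on $k$ and $p$. It is large enough that $\tau_j\le\Delta_j/8$ and $\frac32\sum_{j\ge j_0}r_j^{2-\theta}\le1$, and it will be increased twice below. Let

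$$G_j=2\tau_j\mathbb Z^d\cap[2\Delta_j,3\Delta_j]^d,\qquad G=\bigcup_{j\geq j_0}G_j.$$

By (2.6), the number $M_j$ of points in $G_j$ satisfies

$$c(\varepsilon_j/\Delta_j)^2\le M_j\le Cr_j^{-k/2}. \tag{3.2}$$

In any formula involving a point $b\in G$, the index $j$ is the one with $b\in G_j$. The cube $U_b=\{v:\max_l|v_l-b_l|<\tau_j\}$ lies in $[\Delta_j,4\Delta_j]^d$. Since $4\Delta_{j+1}<\Delta_j$, all these cubes are disjoint. Put

$$a_b=r_jb_1/\Delta_j\in[2r_j,3r_j],\qquad q_j(t)=24|t|+(\tau_j-|t|)_+,$$

$$\varphi_b(u,v)=\sum_{l=1}^dq_j(v_l-b_l)-\min\Big\{u,\ a_bu,\ \min_l\,(\tau_j-|v_l-b_l|)_+\Big\}. \tag{3.3}$$

Both $q_j(t)$ and $q_j(t)-(\tau_j-|t|)_+$ are convex. Thus $\varphi_b$ is a maximum of convex functions and is convex. The minimum in (3.3) equals $u$ for $u\le0$. For $u\ge0$ it lies in $[0,\tau_j]$ and vanishes unless $v\in U_b$. For $u\ge1/2$ it does not depend on $u$. In particular,

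$$\|\varphi_b-\varphi_{b'}\|\le C\Delta_j,\qquad b,b'\in G_j. \tag{3.4}$$

Next put

$$\Pi(u,v)=\tfrac32\sum_{i\ge j_0}r_i\big(u+r_i(v_1/\Delta_i-1)\big)_+.$$

This function is convex, and its slopes in $u$ and $v_1$ lie in $[0,1]$. If $v\in U_b$, the terms with $i\ge j$ are affine in $u\ge0$, with total slope $2r_j$. If $v=b$ and $u\le r_j$, the terms with $i<j$ vanish, because $b_1/\Delta_i\le3/4$ and $r_j\le r_i/4$.

For a finitely supported probability vector $w$ on $G$, define

$$\psi_w(x)=|x|^2+\sum_{l=1}^d|v_l|^s+\Pi(x)+\sum_bw_b\varphi_b(x).$$

Let $\zeta(w)$ be the minimizer of $\psi_w(0,\cdot)$. We claim that $\psi_w$ has its minimum at $(\xi(w),\zeta(w))$, where

$$\xi(w)=\tfrac12\sum_b(w_ba_b-2r_j)_+. \tag{3.5}$$

For each $v$, $\psi_w(\cdot,v)$ decreases on $u\le0$. Suppose first that all terms in (3.5) vanish. Then $\psi_w(\cdot,v)$ increases on $u\ge0$. Indeed, the only summand that can decrease there is $w_b\varphi_b$ with $v\in U_b$, and its slope, which is at least $-w_ba_b$, is offset by that of $\Pi$. The claim follows in this case.

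Suppose instead that $w_ba_b>2r_j$ for some $b$. Then $w_b>2/3$, so there is only one such $b$. With $|\cdot|_1$ the $\ell_1$ norm,

$$24\sum_{b'}w_{b'}\big(|v-b'|_1-|b-b'|_1\big)\ge24(2w_b-1)|v-b|_1\ge8|v-b|_1.$$

The rest of $\psi_w$ is Lipschitz in $v$ for this norm, with constant at most $2+2+1+1+1=7$. Hence $v=b$ minimizes $\psi_w(u,\cdot)$ for every $u$, and in particular $\zeta(w)=b$. For $0\le u\le r_j$,

$$\psi_w(u,b)=\psi_w(0,b)+u^2-(w_ba_b-2r_j)u.$$

This is least at $u=\xi(w)\in(0,r_j/2]$, and convexity completes the proof of the claim.

Observe also that $\psi_w(0,v)=\sum_l\psi_{wl}(v_l)$, where

$$\psi_{wl}(t)=|t|^s+\Phi_l(t)+\sum_bw_b\,q_j(t-b_l) \tag{3.6}$$

and $\Phi_l(t)$ is $t^2$, plus the contribution of $\Pi$ when $l=1$. Each $\Phi_l$ is convex and independent of $w$. The function $\psi_{wl}$ decreases for $t\le0$ and increases for $t\ge4\Delta_{j_0}$. Its minimizer $\zeta_l(w)$ therefore lies in $[0,4\Delta_{j_0}]$. Increase $j_0$ so that $|(\xi(w),\zeta(w))|\le1/2$ for all $w$.

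*Step 2: the bumps.* Let $\Theta_j=\tau_j\mathbb Z\cap[\Delta_j,4\Delta_j]$ and $\Theta=\bigcup\Theta_j$. The set $\Theta$ contains every knot of the piecewise linear functions $q_j(\cdot-b_l)$. With $q_j'$ the left derivative, put

$$H_l(t,b)=\tfrac12-\tfrac1{48}q_j'(t-b_l)\in[0,1].$$

This vanishes for $t>b_l+\tau_j$, so that

$$0\le tH_l(t,b)\le4\Delta_j,\qquad t>0,\ b\in G_j. \tag{3.7}$$

The *records of level $j$* are the linear functionals

$$L_b(w)=\varepsilon_jw_b\quad(b\in G_j),\qquad L_{lt}(w)=t\sum_{b'\in G}w_{b'}H_l(t,b')\quad(l\le d,\ t\in\Theta_j).$$

There are at most $CM_j$ of them, and their values lie in $[0,4\varepsilon_j]$.

Assign to each record of level $j$ an open cube in $\mathbb R^k$ of side $\varepsilon_j^{1/2}$. By (3.2), the cubes of level $j$ can be packed in one cube of side $Cr_j^{(s-1)/2}$. These sides are summable. After increasing $j_0$ again, we can therefore place all the cubes disjointly in $D\cap\{u\ge3/4\}$.

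Fix a twice continuously differentiable $\beta$ with $0\le\beta\le\beta(0)=1$ and support inside $(-\frac12,\frac12)^k$. For a record $L_\iota$ of level $j$ whose cube has center $x_\iota$, put $\beta_\iota(x)=\beta(\varepsilon_j^{-1/2}(x-x_\iota))$. The Hessians of the functions $L_\iota(w)\beta_\iota$ are uniformly bounded. Hence, for $C_0$ large,

$$W_w(x)=C_0\big(|x|^2-\tfrac14\big)_++\sum_\iota L_\iota(w)\beta_\iota(x)$$

is continuous and convex. To see this, note that the series converges uniformly, and that with any partial sum the function is locally convex both on $\{|x|>1/2\}$ and on $\{u<3/4\}$. Moreover $W_w\ge0$, with equality for $|x|\le1/2$.

Let $F$ consist of all the functions $f_w=-\psi_w-W_w$. Since $f_w$ is affine in $w$, $F$ is convex. It is bounded and strongly concave, and $\chi(f_w)=(\xi(w),\zeta(w))$. We write $f_b$ when $w$ is the unit mass at $b$.

*Step 3: the modulus.* Let $\|f_w-f_{w'}\|\le\varepsilon$. The function $\psi_w-\psi_{w'}$ takes the same value at $x_\iota=(u_\iota,v_\iota)$ as at $(1/2,v_\iota)$, where all bumps vanish. Comparing $f_w-f_{w'}$ at these two points gives

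$$|L_\iota(w)-L_\iota(w')|\le2\varepsilon\qquad\text{for every record}. \tag{3.8}$$

Thus $|w_b-w_b'|\le\min\{1,2\varepsilon/\varepsilon_j\}\le(2\varepsilon)^{1/s}/r_j$. At most one term in (3.5) is nonzero, and so

$$|\xi(w)-\xi(w')|\le3(2\varepsilon)^{1/s}.$$

Suppose now that $t_1=\zeta_l(w)<t_2=\zeta_l(w')$. The left derivative of $\psi_{w'l}$ at $t_2$ is at most $0$. The right derivative of $\psi_{wl}$ at $t_1$ is at least $0$, and $\psi_{wl}(t)-|t|^s$ is convex. So the left derivative of $\psi_{wl}$ at $t_2$ is at least

$$s(t_2^{s-1}-t_1^{s-1})\ge s(s-1)t_2^{s-2}(t_2-t_1).$$

Subtracting and using (3.6), we obtain

$$s(s-1)t_2^{s-2}(t_2-t_1)\le48\sum_b(w_b'-w_b)H_l(t_2,b).$$

The right side is positive, so $\Theta$ has a least element $t\ge t_2$, and $H_l(t_2,b)=H_l(t,b)$ for all $b$. By (3.8), the right side is at most $96\varepsilon/t\le96\varepsilon/t_2$. Consequently

$$(t_2-t_1)^s\le t_2^{s-1}(t_2-t_1)\le C\varepsilon.$$

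This proves the upper inequality in (3.1), in fact for all $\varepsilon>0$.

For the lower inequality, take $b,b'\in G_j$ with $|b_1-b_1'|\ge\Delta_j/2$. By (3.4) and (3.7), $\|f_b-f_{b'}\|\le C\varepsilon_j$, while by (3.5) the maxima are at least $r_j/4$ apart. Thus $\omega(C\varepsilon_j)\ge r_j/4$ for all $j\geq j_0$. Monotonicity of $\omega$ and (2.1) give the rest.

*Step 4: the lower rate.* Fix $n$, an estimate $T$ and $\delta\in(0,1/4]$. Let $j\ge j_0$ be the least index with $\tau_j\le\delta\Delta_j$ and $n^{1/2}\Delta_j\le\delta$. Then $r_j\ge c_\delta\rho_n$, where $c_\delta>0$ does not depend on $n$.

Fix $b'\in G_j$ and put $h=f_{b'}+\varepsilon_j\beta_{b'}$. By (3.4) and (3.7),

$$|f_b-h|\le C\Delta_j+\varepsilon_j\beta_b,\qquad b\in G_j.$$

The bumps have disjoint supports. Hence, by (3.2), at every point of $D$,

$$\frac1{M_j}\sum_{b\in G_j}(f_b-h)^2\le C\Delta_j^2+\frac{2\varepsilon_j^2}{M_j}\le C\Delta_j^2. \tag{3.9}$$

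Let $A_b=\{|T_n-\chi(f_b)|<\delta r_j\}$. The first coordinate of $\chi(f_b)$ is $r_j(b_1/\Delta_j-2)/2$. For a given value of $T_n$, the event $A_b$ can therefore occur only if $b_1$ lies in a certain interval of length $4\delta\Delta_j$. This interval contains at most $3\delta\Delta_j/\tau_j$ of the possible values of $b_1$, of which there are at least $\Delta_j/(4\tau_j)$. So at most $12\delta M_j$ of the events occur together. From (2.5), (3.9) and the Cauchy–Schwarz inequality,

$$\frac1{M_j}\sum_{b\in G_j}P_{f_b}(A_b)\le\frac1{M_j}\sum_{b\in G_j}P_h(A_b)+Cn^{1/2}\Delta_j\le(12+C)\delta.$$

Given $\eta$, choose $\delta$ so that the last quantity is at most $1-\eta$. Then for some $b$,

$$P_{f_b}\{|T_n-\chi(f_b)|\ge\delta c_\delta\rho_n\}\ge\eta. \qquad\square$$

The upper bounds rest on three lemmas. Condition 2.1 and (2.4) are assumed in each. The scoring rule in the first is of the kind used by Assadi and Wang (2020) for finding a most biased coin.

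**LEMMA 3.2.** *Let $A_1,\dots,A_m$ and $B_1,\dots,B_m$ be convex, possibly empty, subsets of $F$. Suppose that $\|f-h\|\ge\varepsilon>0$ whenever $f\in\bigcup A_i$ and $h\in\bigcup B_j$. Then $\bigcup A_i$ can be tested against $\bigcup B_j$ with at most $Cm\varepsilon^{-2}$ observations and both error probabilities at most $1/6$.*

PROOF. Discard the empty sets. If none remain on one side, no observation is needed. Otherwise $\varepsilon\le2K$.

The convex set $A_i-B_j$ misses the open ball of radius $\varepsilon$ about $0$ in the space of continuous functions on $D$. By the Hahn–Banach and Riesz theorems, there is a signed measure $\nu$ of total variation $1$ with $\int(f-h)\,d\nu\ge\varepsilon$ for all $f\in A_i$ and $h\in B_j$. If $X$ is drawn from $|\nu|$, then $Y\,(d\nu/d|\nu|)(X)$ has mean $\int f\,d\nu$ and second moment at most $K^2+K_0$. By Chebyshev's inequality, $C\varepsilon^{-2}$ observations suffice for a *match* between $A_i$ and $B_j$, in which a set containing the true function loses with probability at most $1/50$.

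Give every set the score $1$. Repeatedly play a match, with new observations, between the first surviving sets of the two sides. The winner gains $1$, the loser forfeits $2$, and a set is removed when its score is no longer positive. Stop when one side has no survivors, and decide for the other.

The total of all scores, including those of removed sets, falls by $1$ at each match and stays in $[-2m,2m]$. So there are at most $4m$ matches. If $S$ is the score of a set containing the true function, then $6^{-S}$ is a supermartingale, since $1/6+36/50<1$. It starts at $1/6$, and the set is removed only if it reaches $1$. This has probability at most $1/6$. $\square$

Let $Q\subset D$ be a closed cube of side $\ell$ with edges parallel to the axes. Denote by $Q^-$ and $Q^+$ its lower and upper thirds in a given coordinate. Let $N(\ell)$ be the least number of observations that suffices, for every such cube and coordinate, to test $\chi(f)\in Q^-$ against $\chi(f)\in Q^+$ with both error probabilities at most $1/3$.

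**LEMMA 3.3.** *Let $a_n>0$ satisfy $a_m\le2a_n$ for $n/4\le m\le n$. Suppose that, for some $C_1$ and all $n$,*

$$N(\ell)\le C_1n(a_n/\ell)^2,\qquad C_1a_n\le\ell\le2. \tag{3.10}$$

*Then $a_n$ is attainable.*

PROOF. First fix $n$. Put $r=C_2a_n$ with $C_2\ge C_1$, and $\ell_j=2(2/3)^j$ for $j\geq 0$. Start with the cube $D$. While the current cube has side $\ell_j\ge r$, perform the test in each coordinate an odd number of times, at least $18(\ell_j/r+\log k)$ and at most $C\ell_j/r$. In each coordinate, delete the third rejected by the majority. What remains, with its boundary, is a cube of side $\ell_{j+1}$. Let $T_n$ be the center of the last cube.

By (3.10), the number of observations is at most

$$CC_1C_2^{-2}\,n\sum_{\ell_j\ge r}r/\ell_j\le3CC_1C_2^{-2}\,n,$$

which is at most $n$ for $C_2$ large. By Hoeffding's inequality, $\chi(f)$ is deleted at step $j$ with probability at most $e^{-\ell_j/r}$, and then $|T_n-\chi(f)|\le\ell_j\sqrt k$. If it is never deleted, the error is at most $r\sqrt k$. For $t\ge1$, therefore,

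$$P_f\{|T_n-\chi(f)|>tr\sqrt k\}\le\sum_{i\ge0}e^{-t(3/2)^i}\le3e^{-t}.$$

For $t<1$ the bound $3e^{-t}$ is trivial.

To obtain one design for all $n$, run this procedure afresh on successive blocks of lengths $1,2,4,\dots$, and report the result of the last completed block. Its length exceeds $n/4$. $\square$

The next lemma uses inaccurate observations to produce a short list containing a very accurate maximizer. The cuts follow Nemirovsky and Yudin (1983) and Agarwal et al. (2011). For $d=1$, a point within $\Delta$ of the maximal value was found with $O(\Delta^{-2})$ observations by Carpentier et al. (2026).

**LEMMA 3.4.** *Let $d\geq 1$ and $0<\tau\le\Delta\le1$. Let $\phi$ be an unknown continuous concave function on $[-1,1]^d$, with $|\phi|\le K$, observed as in* (2.4). *With at most $C\Delta^{-2}$ observations one can produce a list of at most $C(\Delta/\tau)^d$ points which, with probability at least $5/6$, contains a point $z$ with $\phi(z)>\max\phi-\tau$.*

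PROOF. Let $z^*$ maximize $\phi$, and put $S(\delta)=\{\phi\ge\phi(z^*)-\delta\}$. Let $B$ be the closed unit ball, and set

$$\lambda=\tfrac12(2d+1)^{-2},\qquad\gamma=\lambda/8,\qquad\Gamma=5(4d+1)/\gamma.$$

Fix a finite set $V$ of unit vectors whose convex hull contains $(1-\gamma)B$. Let $J$ be the least integer with $2^J\Delta\ge2K$. We maintain a convex body $Q$, initially $[-1,1]^d$, through phases $j=J,J-1,\dots,0$. Phase $j$ has accuracy $\delta=2^j\Delta$ and consists of rounds of the following kind.

By the theorem of John (1948), there are affine coordinates in which $2B\subset Q\subset2dB$. In these coordinates, form estimates $\hat\phi$ of $\phi$ on $V\cup\{0\}$. Let $e$ minimize $\hat\phi$ on $V$, and put $\Lambda=\hat\phi(0)-\hat\phi(e)$. If $\Lambda\le3\delta/\gamma$, the phase ends. Otherwise remove from $Q$ the points with $z\cdot e>3/2$ and begin a new round.

A cut removes a cap of $2B$, hence at least a fraction $\alpha=\alpha(d)>0$ of the volume. Choose $m_0$ with $(1-\alpha)^{m_0}<(8d\Gamma)^{-d}$. If a phase makes $m_0$ cuts, stop and return the empty list.

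In phase $j$, let each estimate be the mean of $\lceil C2^{-j}\Delta^{-2}\rceil$ new observations. Its error exceeds $\delta$ with probability at most $K_02^{-j}/C$. Each phase forms at most $m_0(\#V+1)$ estimates. So the number of observations is $O(\Delta^{-2}+J+1)=O(\Delta^{-2})$, and for $C$ large all estimates have the intended accuracy with probability at least $5/6$. Assume from now on that they do.

We first show that cuts preserve the inclusion $S(\delta)\subset Q$. Let $z$ be a removed point and put $z'=e+\lambda(e-z)$. Then

$$|z'|^2\le1-\lambda+\lambda^2(2d+1)^2=1-\lambda/2.$$

So $|z'|\le(1-\gamma)^2$, and $z'/(1-\gamma)$ lies in the convex hull of $V$. By concavity,

$$\phi(z')\ge\gamma\phi(0)+(1-\gamma)\min_V\phi\ge\phi(e)+\gamma\Lambda-2\delta>\phi(e).$$

Since $e$ lies between $z'$ and $z$,

$$\phi(z)<\phi(e)\le\phi(0)-\Lambda+2\delta<\phi(z^*)-\delta.$$

Thus $S(\delta)\subset Q$ throughout, and in particular $z^*\in Q$.

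When a phase ends, $\phi\ge\phi(0)-5\delta/\gamma$ on $V$, and therefore on $B/2$. Apply concavity to the points $z^*$, $0$ and $-z^*/(4d)$, the last of which lies in $B/2$. This gives $\phi(z^*)\le\phi(0)+20d\delta/\gamma$. Hence $B/2\subset S(\Gamma\delta)$, and by concavity again,

$$(1-t)z^*+tB/2\subset S(t\Gamma\delta),\qquad 0\le t\le1. \tag{3.11}$$

With $t=1/(2\Gamma)$, this shows that $S(\delta/2)$ fills at least a fraction $(8d\Gamma)^{-d}$ of $Q$. The next phase therefore makes fewer than $m_0$ cuts. The first phase makes none, since there $S(\delta)$ is the whole cube. So all phases are completed.

Finally take $t=\tau/(2\Gamma\Delta)$ and return a $(t/2)$-net of $Q$, in the last coordinates, with at most $Ct^{-d}$ points. By (3.11) with $\delta=\Delta$, the net meets $S(\tau/2)$. $\square$

**THEOREM 3.5.** *Let $k\ge2$ and $p>2$, and assume Condition* 2.1 *and* (2.4). *If $F$ is strongly concave and $\omega(\varepsilon)\le K\varepsilon^{(p-1)/p}$ for all $\varepsilon>0$, then $\rho_n$ is attainable. In particular, under Condition* 2.3, *$\rho_n$ is the optimal rate for the family in Theorem* 3.1.

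PROOF. Consider a cube of side $\ell$ and a coordinate $i$, and put $R=\ell/9$. Its outer thirds lie in half-spaces $\{x_i\le a\}$ and $\{x_i\ge a+3R\}$. Apply Lemma 3.4, with $\Delta=R^\theta$ and $\tau=R^2$, to the sections of $f$ at $x_i=a$ and $x_i=a+3R$. This takes at most $CR^{-2\theta}$ observations and gives lists $Z^-$ and $Z^+$ of at most $CR^{-d(2-\theta)}$ points each. Define

$$A_z=\{h\in F:\ h(z)>h(x)\text{ whenever }x_i\ge a+R\},\qquad z\in Z^-,$$

$$B_z=\{h\in F:\ h(z)>h(x)\text{ whenever }x_i\le a+2R\},\qquad z\in Z^+.$$

These sets are convex. The $i$th coordinate of $\chi$ is less than $a+R$ on each $A_z$ and greater than $a+2R$ on each $B_z$. By the hypothesis on $\omega$, sets on opposite sides are at distance at least $(R/K)^s$.

Suppose that $\chi(f)\in Q^+$. By concavity, the maximum of $f$ over $D\cap\{x_i\le a+3R\}$ is attained at a point $z^*$ with $z_i^*=a+3R$. By (2.2), $f(x)\le f(z^*)-R^2$ whenever $x_i\le a+2R$. With probability at least $5/6$, some $z\in Z^+$ has $f(z)>f(z^*)-R^2$, and then $f\in B_z$. The case $\chi(f)\in Q^-$ is symmetric.

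Now apply Lemma 3.2 with new observations. The combined error probability is at most $1/3$, and by (2.6),

$$N(\ell)\le CR^{-2\theta}+CR^{-d(2-\theta)-2s}\le C\ell^{-2\theta}=Cn(\rho_n/\ell)^{2\theta}.$$

Since $\theta>1$, Lemma 3.3 applies with $a_n=\rho_n$. $\square$

**THEOREM 3.6.** *Under Conditions* 2.1 *and* 2.3, *$\omega(n^{-1/2})$ is a lower rate. It is the optimal rate if $k=1$. It is also optimal, for any $k$, if*

$$K^{-1}|x-\chi(f)|^2\le\max f-f(x)\le K|x-\chi(f)|^2,\qquad f\in F,\ x\in D. \tag{3.12}$$

PROOF. Put $a_n=\omega(n^{-1/2})$. The first assertion follows from the argument of Stone (1980) and H. Chen (1988). For a positive integer $m$, (2.1) provides $f,h\in F$ with $\|f-h\|\le n^{-1/2}/m$ and

$$r=|\chi(f)-\chi(h)|\ge a_n/(2m).$$

By continuity, the segment joining them contains $h_0,\dots,h_m$ with $|\chi(h_i)-\chi(h)|=ir/m$. The events $\{|T_n-\chi(h_i)|<r/(2m)\}$ are disjoint, so one of them has $P_h$-probability at most $1/m$. By (2.5), its probability under the corresponding $h_i$ is at most $(1+\sqrt{K_0})/m$. Choose $m$ to make this at most $1-\eta$, and take $c=1/(4m^2)$.

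For attainability, let $10a_n\le \ell\le 2$ and $\varepsilon=\lfloor\ell/(10a_n)\rfloor n^{-1/2}$. By (2.1), $\omega(\varepsilon)<\ell/9$. Suppose that each of the hypotheses $\chi(f)\in Q^-$ and $\chi(f)\in Q^+$ can be covered by at most $C$ convex subsets of $F$, with maxima on opposite sides at least $\ell/9$ apart. Then Lemma 3.2 gives

$$N(\ell)\le C\varepsilon^{-2}\le Cn(a_n/\ell)^2,$$

and Lemma 3.3 finishes the proof, its condition on $a_m$ following from (2.1). It remains to find the covers.

If $k=1$, the sets $\{\chi\le a\}$ and $\{\chi\ge a\}$ are themselves convex. This fact is known in the theory of elicitation [Lambert, Pennock and Shoham (2008), Steinwart et al. (2014)]. To verify it, let $f_t=(1-t)f_0+tf_1$, and suppose that $\chi(f_0)\le a$, $\chi(f_1)\le a$ and $\chi(f_t)>a$. By continuity, $\chi(f_{t'})=\chi(f_{t''})=a$ for some $t'<t<t''$. But then $a$ also maximizes $f_t$, which is a convex combination of these two functions. This contradicts uniqueness. The other set is treated in the same way.

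Under (3.12), put $\delta=\ell/(9K)$. The set

$$\{f\in F:\max f-f(z)\le K\delta^2\}$$

is convex and contains every $f$ with $|\chi(f)-z|\le\delta$. All its members satisfy $|\chi(f)-z|\le\ell/9$. Let $z$ run through $\delta$-nets of $Q^-$ and $Q^+$, each with at most $C$ points. $\square$

**REMARK 3.7.** For $k=1$, Theorem 3.6 says exactly when a convex family is rich enough for the conclusion of H. Chen (1988). Under Conditions 2.1 and 2.3, $\kappa_n$ is a lower rate if and only if $\inf_n\omega(n^{-1/2})/\kappa_n>0$. For $k\ge2$, the same theorem shows that no family satisfying (3.12) could replace the one in Theorem 3.1.

**REMARK 3.8.** Theorem 3.5 fails completely if the concavity assumption is dropped. Let $k=2$. Take tent functions $\beta_1,\beta_2,\dots$ on the unit circle, of height $1$ and with disjoint supports, whose peaks $e_b$ tend to $(1,0)$ for even $b$ and to $(-1,0)$ for odd $b$. For finitely supported $w\geq 0$ with $\sum w_b\le1$, put $f_w(0)=0$ and

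$$f_w(x)=-|x|^2+|x|\Big(2\sum_bw_b\beta_b(x/|x|)-1\Big),\qquad x\neq 0.$$

These functions satisfy Condition 2.1, with $\chi(f_w)=\sum_b(w_b-\frac12)_+e_b$. Since $f_w(e_b)-f_{w'}(e_b)=2(w_b-w_b')$, we have $\omega(\varepsilon)\le\varepsilon$.

Let $f_b$ correspond to the unit mass at $b$, and $f_0$ to $w=0$. Then $\sum_b(f_b-f_0)^2\le8$ everywhere. By (2.5), for any design and any $n$, $P_{f_b}$ tends to $P_{f_0}$ in total variation as $b\to\infty$. The points $\chi(f_b)=e_b/2$ have two limit points at distance $1$. Hence, for every $n$ and every estimate,

$$\sup_{f\in F}P_f\{|T_n-\chi(f)|\ge\tfrac13\}\ge\tfrac12.$$
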